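# Sharp worst-case error rates and convergence beyond analyticity for the Koopman-Hill projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman-Hill projection approximates the fundamental solution matrix of a linear time-periodic system through the exponential of a Hill matrix of truncation order $N$. For Fourier coefficients with $\|J_k\|\le ae^{-b|k|}$ and $b>\ln 2$, Bayer and Leine bounded its error by $(2e^{-b})^N(e^{4a|t|}-1)$. We prove, for every $b>0$ and $t\ge 0$, an explicit bound of order $(1+t)^2e^{\mu t}N^{2a/\omega-1}e^{-bN}$. Here $\omega$ is the base frequency and $\mu$ bounds the logarithmic norm of the system matrix in a fixed inner product. For the subharmonic projection, $N$ becomes $2N$ and the square becomes a cube. Both orders in $N$ are attained for the monodromy matrix, for all $a,b,\omega$. The bounds are uniform in time if $\mu<0$, but we construct an exponentially stable system whose error is unbounded in time for every $N$. Finally, both projections converge for every system matrix in $L^p$ with $p>1$, whereas the direct projection can diverge for $p=1$.

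## 1. Introduction

The Koopman-Hill projection of Bayer and Leine [1] computes the fundamental solution matrix $\Phi(t)$ of

$$\dot y=J(t)y,\qquad J(t+T)=J(t),\qquad \omega=2\pi/T, \tag{1}$$

from one matrix exponential. Its first error bound was given in [2]. If the Fourier coefficients satisfy $\|J_k\|\le ae^{-b|k|}$ with $b>\ln2$, the error at truncation order $N$ is at most

$$(2e^{-b})^N\big(e^{4a|t|}-1\big). \tag{2}$$

For a subharmonic variant [1, 3], the same holds with $2N$ in place of $N$. The authors of [2] conjectured that a similar bound holds for all $b>0$ and independently of $t$. The present paper determines the exact worst-case order of the monodromy error for all $b>0$ and answers both parts of this conjecture.

Systems of the form (1) govern the stability of periodic solutions, and the Hill matrix is a by-product of computing such solutions by harmonic balance. Classical Hill methods select some eigenvalues of this matrix, with a convergence guarantee due to Zhou et al. [4]. The Koopman-Hill projection needs no selection. It has recently been applied to differential-algebraic and frictional systems [5], which also motivates a convergence theory for nonsmooth coefficients.

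The closest results apart from [2] come from quantum simulation, where $J(t)$ is skew-Hermitian. Mizuta and Fujii [6, Thm. 10] proved a truncation bound of the form $Ce^{ct-b'N}$, with some $b'>0$, for every $b>0$. Related Lieb-Robinson estimates cover sufficiently fast algebraic decay [7] and Gevrey decay [8]. Such estimates do not exploit the growing diagonal of the Hill matrix. That diagonal is known to localize Floquet eigenvectors, which Mizuta [9] used to bound quasienergy errors. For general systems, Riedinger and Daafouz [10] observed that truncations of a stable Hill operator can have unstable eigenvalues.

Our results are as follows.

* For every $b>0$, the error is at most an explicit multiple of $(1+t)^2e^{\mu t}N^{2a/\omega-1}e^{-bN}$, where $\mu$ bounds the logarithmic norm of $J(t)$ in a fixed inner product (Theorem 3). The subharmonic projection doubles the exponential rate (Theorem 4).
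* At $t=T$, neither the exponential rate nor the power $2a/\omega-1$ can be improved over this class of systems (Proposition 7).
* The bounds are independent of $t\ge0$ when $\mu<0$. Exponential stability of (1) alone does not suffice (Proposition 8).
* Both projections converge, with an explicit bound, for all $J\in L^p$ with $p>1$ (Theorem 5). For the direct projection this fails at $p=1$ (Theorem 6).

The main proof estimates the resolvent of the Hill matrix. It uses standard tools for resolvent decay, namely random-walk expansions and a distance adapted to the diagonal, in the spirit of Combes-Thomas [11] and Agmon [12]. The additional work is to carry the estimate to the full rate $b$, where the power of $N$ emerges.

Section 2 fixes the notation. Sections 3 and 4 derive the two error bounds from two lemmas, which are proved in Section 5. Section 6 treats nonsmooth coefficients, Section 7 contains the extremal examples, and Section 8 concludes.

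## 2. Theoretical background and notation

Throughout, $J:\mathbb R\to\mathbb C^{n\times n}$ is $T$-periodic and integrable over a period, with $J_k=\frac1T\int_0^TJ(t)e^{-ik\omega t}dt$. The matrix $\Phi$ solves $\dot\Phi=J\Phi$ with $\Phi(0)=I$, and $\|\cdot\|$ is a fixed induced matrix $p$-norm. We take $t\ge0$. Negative times are covered by passing to the system matrix $-J(-t)$.

### 2.1. The direct and the subharmonic projection

A *window* is a finite interval $\Omega\subset\mathbb Z$ that contains $0$. Its Hill matrix and the associated approximation of $\Phi$ are

$$(H_\Omega)_{jk}=J_{j-k}-ik\omega\,\delta_{jk}I\quad(j,k\in\Omega),\qquad \Psi_\Omega(t)=\sum_{k\in\Omega}\big(e^{H_\Omega t}\big)_{0k}.$$

The direct projection, written $Ce^{Ht}W$ in [2], is $\Phi_{\rm dir}=\Psi_{[-N,N]}$.

The subharmonic projection of [2] uses the Hill matrix $\tilde H$ for the period $2T$, with blocks indexed by $\kappa\in\{-N,-N+\frac12,\dots,N\}$. It is defined as

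$$\Phi_{\rm sub}(t)=\sum_\kappa(-1)^{2\kappa}e^{i\kappa\omega t}\sum_{\kappa'}\big(e^{\tilde Ht}\big)_{\kappa\kappa'}.$$

Integer and half-integer indices are not coupled by $\tilde H$. After shifting the indices by $\kappa$, the $\kappa$-th term becomes $(-1)^{2\kappa}\Psi_\Omega$ with $\Omega=\{j\in\mathbb Z:|j+\kappa|\le N\}$. Hence

$$\Phi_{\rm sub}=\sum_{|\Omega|=2N+1}\Psi_\Omega-\sum_{|\Omega|=2N}\Psi_\Omega, \tag{3}$$

where the sums run over all windows of the indicated size.

We write $E_{\rm dir}=\Phi-\Phi_{\rm dir}$ and $E_{\rm sub}=\Phi-\Phi_{\rm sub}$. In statements about both projections, $(E,L)$ stands for $(E_{\rm dir},N)$ or $(E_{\rm sub},2N)$.

### 2.2. Path notation

We recall the series of [2] in a form suited to our purposes. A *path* of length $m\ge0$ is a tuple of integers $\mathbf k=(k_0,\dots,k_m)$ with $k_0=0$. Its steps are $p_w=k_{w-1}-k_w$, and its *span* is $\max_w k_w-\min_w k_w$. Put

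$$\mathcal J_{\mathbf k}=J_{p_1}\cdots J_{p_m},\qquad \xi_{\mathbf k}=e^{-ik_0\omega\,\cdot}*\dots*e^{-ik_m\omega\,\cdot},$$

with convolution on $[0,\infty)$. Then $|\xi_{\mathbf k}(t)|\le t^m/m!$, and the Laplace transform of $\xi_{\mathbf k}$ is $\prod_w(\lambda+ik_w\omega)^{-1}$.

The Dyson expansion of $e^{H_\Omega t}$ around $\operatorname{diag}(-ik\omega I)$ shows that $\Psi_\Omega$ is the sum of $\xi_{\mathbf k}\mathcal J_{\mathbf k}$ over all paths inside $\Omega$. A path of span $s$ lies in $\max(j-s,0)$ windows of size $j$. By (3), $\Phi_{\rm sub}$ is therefore the sum over all paths of span at most $2N$.

If $\sum_k\|J_k\|<\infty$, inserting the Fourier series of $J$ into the Peano-Baker series gives

$$\Phi(t)=\sum_{\text{all paths}}\xi_{\mathbf k}(t)\,\mathcal J_{\mathbf k}. \tag{4}$$

Whenever (4) holds with absolute convergence, it follows that

$$\|E(t)\|\le\sum_{\operatorname{span}\mathbf k>L}|\xi_{\mathbf k}(t)|\,\|\mathcal J_{\mathbf k}\|. \tag{5}$$

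### 2.3. Two elementary facts

Let $\phi\ge0$ be continuous, first nondecreasing and then nonincreasing. Then

$$\sum_{j<l\le k}\phi(l)\le\max\phi+\int_j^k\phi\qquad(-\infty\le j<k\le\infty), \tag{6}$$

because $\phi(l)-\int_{l-1}^l\phi$ is at most the positive variation of $\phi$ on $[l-1,l]$.

Complex examples yield real ones of twice the dimension. The *real form* $\begin{pmatrix}\operatorname{Re}J&-\operatorname{Im}J\\ \operatorname{Im}J&\operatorname{Re}J\end{pmatrix}$ is similar to $\operatorname{diag}(J,\bar J)$ through a constant unitary matrix. In the Euclidean norm, its $k$-th Fourier coefficient thus has norm $\max(\|J_k\|,\|J_{-k}\|)$, and its projection errors are at least those of $J$.

## 3. Main result: Sharp error bound

**Assumption 1.** There are $a,b>0$ such that $\|J_k\|\le ae^{-b|k|}$ for all $k\in\mathbb Z$.

The dependence on time is described by two further numbers. Choose a constant Hermitian matrix $P\succ0$ and $\mu\in\mathbb R$, $\chi\ge 1$ such that

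$$J(t)^*P+PJ(t)\preceq2\mu P\ \text{ for all }t,\qquad \|X\|\le\chi\|X\|_P\ \text{ for all }X\in\mathbb C^{n\times n}. \tag{7}$$

Here $\|\cdot\|_P$ is the operator norm for the inner product $x^*Px$. Such a choice always exists. For the Euclidean norm one may take $P=I$, $\chi=1$ and $\mu=a\coth(b/2)$, although a much smaller $\mu$ is often admissible.

We use the constants

$$q=e^{-b},\qquad\rho=\frac a\omega,\qquad R=2a\coth\frac b2,\qquad\ell=\frac{2R}\omega,$$

$$c_1=12(1+\ell)^2e^{b\ell},\qquad c_2=\frac{4(1+\rho)e^{4\rho}}{1-e^{-b/2}},$$

and the rate function

$$B(m)=\frac1m\Big(1+\frac{6m}\ell\Big)^{2\rho}e^{-bm}\ \asymp\ m^{2a/\omega-1}e^{-bm}\qquad(m\ge1).$$

Note that $\|J(t)\|\le\sum_kaq^{|k|}=R/2$ and $a/R\le\min(\frac12,\frac b4)$.

Fix $\sigma>\mu$ and let $\lambda=\sigma+iy$ with $y\in\mathbb R$. A hat denotes the Laplace transform. Define

$$\Theta=1+\frac{\chi R}{\sigma-\mu},\qquad r(x)=\frac1{\max(R,|x|)},\qquad r_k=r(y+k\omega),\qquad\hat\Phi_k=\hat\Phi(\lambda+ik\omega).$$

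Let $G_\Omega(j,l)$ denote the blocks of $(\lambda-H_\Omega)^{-1}$. The central objects are the *exit amplitudes*

$$f_\Omega(j,k)=\sum_{l\in\Omega}G_\Omega(j,l)J_{l-k}\qquad(j\in\Omega,\ k\notin\Omega).$$

The first lemma expresses the error through these amplitudes, and the second bounds them. Both are proved in Section 5.

**Lemma 1 (Error identity).** *Let Assumption 1 and (7) hold. For every window, $\Phi$ and $\Psi_\Omega$ are $O(e^{\mu t})$, the matrix $\lambda-H_\Omega$ is invertible, and*

$$\|G_\Omega(j,l)\|\le\frac\chi{\sigma-\mu},\qquad\|\hat\Phi_k\|\le\Theta r_k, \tag{8}$$

$$\hat\Phi(\lambda)-\hat\Psi_\Omega(\lambda)=\sum_{k\notin\Omega}f_\Omega(0,k)\,\hat\Phi_k. \tag{9}$$

**Lemma 2 (Decay of the exit amplitudes).** *Let Assumption 1 and (7) hold. There is a metric $d$ on $\mathbb Z$, which depends continuously on $y$ and satisfies $d(j,k)\ge b|j-k|/2$, with the following properties.*

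*(i) For every window $\Omega$ and all $j\in\Omega$, $k\notin\Omega$,*

$$\|f_\Omega(j,k)\|\le c_1\Theta\,a\,r_j\,e^{-d(j,k)}.$$

*(ii) For all integers $j$ and $L\ge0$,*

$$\sum_{k>j+L}\int_{\mathbb R}a\,r_jr_k\,e^{-d(j,k)}\,dy\le\pi c_2B(L+1).$$

*The same bound holds for the sum over $k<j-L$.*

**Theorem 3 (Error bound for the direct projection).** *Let Assumption 1 hold with any $b>0$, and let $\mu,\chi$ satisfy (7). For all $N\ge0$, $t\ge0$ and $\sigma>\mu$,*

$$\|E_{\rm dir}(t)\|\le c_1c_2\,\Theta^2e^{\sigma t}B(N+1). \tag{10}$$

*In particular,*

$$\|E_{\rm dir}(t)\|\le e\,c_1c_2\,(1+\chi Rt)^2e^{\mu t}B(N+1). \tag{11}$$

*If $\mu<0$, then*

$$\sup_{t\ge0}\|E_{\rm dir}(t)\|\le c_1c_2\Big(1+\frac{\chi R}{|\mu|}\Big)^2B(N+1).$$

*Proof.* Apply (9) with $\Omega=[-N,N]$. By (8) and Lemma 2,

$$\int_{\mathbb R}\|\hat E_{\rm dir}(\sigma+iy)\|\,dy\le c_1\Theta^2\sum_{|k|>N}\int_{\mathbb R}a\,r_0r_ke^{-d(0,k)}dy\le2\pi c_1c_2\Theta^2B(N+1).$$

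The function $e^{-\sigma t}E_{\rm dir}(t)$, extended by zero to $t<0$, is continuous and integrable. Fourier inversion therefore gives (10). The choices $\sigma=\mu+1/t$ and $\sigma=0$ give the other two statements, the case $t=0$ being trivial. ∎

The case $\mu<0$ occurs exactly when (1) has a strict quadratic Lyapunov function with constant coefficients.

*Remark.* The constant $c_1$ is large, so (11) need not be below (2) for small $N$. In that range one can use the usual exponential-weight argument of Lieb-Robinson type (cf. [6]). Every path in (5) has $\sum_w|p_w|\ge L+1$. Hence, for $0\le\beta<b$,

$$\|E(t)\|\le e^{-\beta(L+1)}\sum_{m\ge1}\frac{t^m}{m!}\Big(\sum_k\|J_k\|e^{\beta|k|}\Big)^m\le e^{-\beta(L+1)}\Big(e^{at\coth\frac{b-\beta}2}-1\Big).$$

For $b>\ln 2$ and $\beta=b-\ln2$, the right-hand side is $(2e^{-b})^{L+1}(e^{3at}-1)$, which never exceeds the bound of [2]. This argument degenerates as $\beta\to b$ and does not reach the order in Theorem 3.

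## 4. Doubled convergence rate of the subharmonic projection

Some windows in (3) end at $0$ and are poor approximations on their own. Their errors cancel when windows with a common endpoint are paired.

**Theorem 4 (Error bound for the subharmonic projection).** *Under the hypotheses of Theorem 3, for all $N\ge0$, $t\ge0$ and $\sigma>\mu$,*

$$\|E_{\rm sub}(t)\|\le c_1^2c_2\,\Theta^3e^{\sigma t}B(2N+1).$$

*In particular, $\|E_{\rm sub}(t)\|\le e\,c_1^2c_2(1+\chi Rt)^3e^{\mu t}B(2N+1)$. If $\mu<0$, the choice $\sigma=0$ gives a bound independent of $t$.*

*Proof.* The first sum in (3) has one more term than the second. Thus (3) remains true with $E_{\rm sub}$ on the left and $\Phi-\Psi_\Omega$ in place of $\Psi_\Omega$. Insert (9) and write $\hat E_{\rm sub}=\hat E^++\hat E^-$, where $\hat E^+$ collects the terms with $k>\max\Omega$ and $\hat E^-$ those with $k<\min\Omega$.

For $-2N\le l<0$, pair $\Omega_l=[l,l+2N]$ with $\Omega_l'=[l+1,l+2N]$. This uses every window in (3) once, except $\Omega_0=[0,2N]$.

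Let $x$ be the block row $G_{\Omega'_l}(0,\cdot)$, extended by zero at the index $l$. The row $x(\lambda-H_{\Omega_l})$ has the block $I$ at index $0$, the block $-X_l$ at index $l$, and zeros elsewhere, where $X_l=f_{\Omega_l'}(0,l)$. Therefore $G_{\Omega_l}(0,\cdot)=x+X_lG_{\Omega_l}(l,\cdot)$, and

$$f_{\Omega_l}(0,k)-f_{\Omega_l'}(0,k)=X_l\,f_{\Omega_l}(l,k)\qquad(k>l+2N).$$

With $X_0=I$ we obtain

$$\hat E^+=\sum_{l=-2N}^0X_l\sum_{k>l+2N}f_{\Omega_l}(l,k)\,\hat\Phi_k.$$

By (8) and Lemma 2, the norm of each inner sum has integral at most $\pi c_1c_2\Theta^2B(2N+1)$ over $y$. Lemma 2(i) and $ar_0\le b/4$ also give

$$\sum_{l=-2N}^0\sup_y\|X_l\|\le1+c_1\Theta\,\frac b4\sum_{m\ge1}e^{-bm/2}\le1+\frac{c_1\Theta}2\le c_1\Theta.$$

Hence $\int\|\hat E^+\|\,dy\le\pi c_1^2c_2\Theta^3B(2N+1)$. Pairing $[l-2N,l]$ with $[l-2N,l-1]$ for $0<l\le2N$ gives the same bound for $\hat E^-$. Fourier inversion completes the proof. ∎

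## 5. Resolvent-based proofs of the lemmas

### 5.1. Proof of Lemma 1: The error identity

For a block vector $x=(x_k)_{k\in\Omega}$, put $x(t)=\sum_kx_ke^{ik\omega t}$. By (7) and Parseval's identity,

$$\operatorname{Re}\sum_jx_j^*P(H_\Omega x)_j=\frac1T\int_0^T\operatorname{Re}\big(x(t)^*PJ(t)x(t)\big)dt\le\mu\sum_jx_j^*Px_j.$$

So $e^{H_\Omega t}$ has norm at most $e^{\mu t}$ for the inner product $\sum_jx_j^*Px_j$, and each of its blocks has norm $\|\cdot\|$ at most $\chi e^{\mu t}$. Likewise, (7) gives $\|\Phi(t)\|\le\chi e^{\mu t}$. Taking Laplace transforms yields the first bound in (8), as well as $\|\hat\Phi_k\|\le\chi/(\sigma-\mu)$. The latter implies the second bound in (8) when $|y+k\omega|<R$.

Transforming $\dot\Phi=J\Phi$ at the point $\lambda+ij\omega$ gives

$$(\lambda+ij\omega)\hat\Phi_j=I+\sum_{k\in\mathbb Z}J_{j-k}\hat\Phi_k. \tag{12}$$

The right-hand side has norm at most $\Theta$, which proves the second bound in (8) for the remaining indices.

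For $j\in\Omega$, Equation (12) can be written as

$$\sum_{l\in\Omega}(\lambda-H_\Omega)_{jl}\hat\Phi_l=I+\sum_{k\notin\Omega}J_{j-k}\hat\Phi_k.$$

Multiply from the left by $G_\Omega(0,j)$ and sum over $j\in\Omega$. Since $\sum_jG_\Omega(0,j)=\hat\Psi_\Omega$, this is (9). ∎

### 5.2. Proof of Lemma 2: Decay of the exit amplitudes

**Step 1: A scalar majorant.** Fix $y$. On $\ell^2(\mathbb Z)$, consider the matrices $\mathsf D=\operatorname{diag}(r_k)$ and $\mathsf A=(aq^{|j-k|})_{j,k}$. The symmetric matrix $\mathsf A$ has row sums $R/2$, so $\mathsf D^{1/2}\mathsf A\mathsf D^{1/2}$ has operator norm at most $\frac12$. Consequently,

$$\mathsf M=\sum_{m\ge0}(\mathsf{DA})^m\mathsf D$$

is symmetric, has nonnegative entries, and satisfies

$$\mathsf M\preceq2\mathsf D,\qquad\mathsf M=\mathsf D+\mathsf{MAD}. \tag{13}$$

The entry $\mathsf M_{jk}$ is the total weight of all walks from $j$ to $k$. Each visit to $l$ contributes a factor $r_l$, and each step from $l$ to $l'$ contributes a factor $\mathsf A_{ll'}$.

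Let $u_l=(q^{|j-l|})_{j\in\mathbb Z}$, so that $au_l$ is the $l$-th column of $\mathsf A$. Define

$$\tau_l=a\,u_l^{\mathsf T}\mathsf Mu_l,\qquad\gamma_l=a\,(u_l^{\mathsf T}\mathsf M)_l.$$

From (13) we get

$$\tau_l\le2a\sum_jq^{2|j-l|}r_j\le\frac{2a\coth b}R\le1,\qquad\gamma_l=ar_l(1+\tau_l)\le2ar_l\le\frac b2. \tag{14}$$

For $j\le k$, set

$$d(j,k)=d(k,j)=\sum_{j<l\le k}(b-\gamma_l).$$

This is a metric that depends continuously on $y$, and $\frac b2|j-k|\le d(j,k)\le b|j-k|$.

Fix $j$, and put $s_k=\sum_{l\le k}\mathsf M_{jl}q^{k-l}$ for $k\ge j$. Then $s_j\le\gamma_j/a\le2r_j$. For $k>j$, split each walk from $j$ to $k$ at its last step from some $l\le k-1$ to some $l'\ge k$. The weight $aq^{l'-l}$ of this step factorizes, so

$$\mathsf M_{jk}\le\sum_{l\le k-1}\sum_{l'\ge k}\mathsf M_{jl}\,aq^{l'-l}\,\mathsf M_{l'k}\le q\,s_{k-1}\gamma_k.$$

It follows that $s_k=qs_{k-1}+\mathsf M_{jk}\le q(1+\gamma_k)s_{k-1}$. Iterating and using (14) gives

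$$\mathsf M_{jk}\le4a\,r_jr_k\,q^{k-j}\prod_{j<l<k}(1+\gamma_l)\le4a\,r_jr_k\,e^{-d(j,k)}.$$

By symmetry, the final bound holds for all $j\ne k$. For such indices, (13) gives $(\mathsf{MA})_{jk}=\mathsf M_{jk}/r_k$. Since also $4ar_k\le2$ and $\mathsf M_{jj}\le2r_j$, we conclude that

$$\mathsf M_{jk}\le2r_je^{-d(j,k)}\quad\text{for all }j,k,\qquad(\mathsf{MA})_{jk}\le4a\,r_je^{-d(j,k)}\quad\text{for }j\ne k. \tag{15}$$

**Step 2: The resonant indices and proof of (i).** Let $Z=\{k\in\Omega:|y+k\omega|<R\}$. This set has diameter at most $\ell$ and at most $1+\ell$ elements.

For $k\in Z$, choose $v_k\in i\mathbb R$ with $|v_k|\le R$ such that $\lambda+ik\omega+v_k$ has imaginary part $\pm R$. Put $v_k=0$ for $k\notin Z$, and $V=\operatorname{diag}(v_kI)$. Then $|\lambda+ik\omega+v_k|\ge1/r_k$ for all $k\in\Omega$.

Expand $\tilde G=(\lambda+V-H_\Omega)^{-1}$ in a Neumann series around these diagonal terms. The series is dominated term by term by that of $\mathsf M$. Hence it converges, and $\|\tilde G(j,k)\|\le\mathsf M_{jk}$. Two applications of the resolvent identity give

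$$G_\Omega=\tilde G+\tilde G\,(V+VG_\Omega V)\,\tilde G.$$

The middle factor is supported on $Z\times Z$. With (8), we obtain for $j\in\Omega$ and $k\notin\Omega$

$$\|f_\Omega(j,k)\|\le(\mathsf{MA})_{jk}+\sum_{z,z'\in Z}\mathsf M_{jz}\Big(R\delta_{zz'}+\frac{\chi R^2}{\sigma-\mu}\Big)(\mathsf{MA})_{z'k}.$$

Insert (15), use $r_{z'}=1/R$, and apply the triangle inequality $d(j,z)+d(z',k)\ge d(j,k)-d(z,z')$. Since $d(z,z')\le b\ell$, the result is

$$\|f_\Omega(j,k)\|\le4a\,r_je^{-d(j,k)}\Big[1+2(1+\ell)+2(1+\ell)^2e^{b\ell}\frac{\chi R}{\sigma-\mu}\Big].$$

The bracket is at most $3(1+\ell)^2e^{b\ell}\Theta$, which proves (i).

**Step 3: Integration and proof of (ii).** Define $F(x)=\rho\int_0^xr$. This function is odd and increasing. On $[0,\infty)$ it is concave, equal to $\rho x/R$ for $x\le R$ and to $\rho\ln(ex/R)$ for $x\ge R$. In particular,

$$F(x)\le\rho\ln(1+ex/R)\qquad(x\ge0). \tag{16}$$

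By (14), (6) and $\int_{\mathbb R}r^2=4/R$,

$$\sum_{l\in\mathbb Z}ar_l\tau_l\le2a^2\sum_{j,l}q^{2|j-l|}r_jr_l\le aR\sum_lr_l^2\le\tfrac12+4\rho.$$

For $j<k$, Equation (6) also gives $\sum_{j<l\le k}ar_l\le\frac12+F(y+k\omega)-F(y+j\omega)$. Together, these estimates imply

$$e^{-d(j,k)}\le e^{1+4\rho}\,q^{k-j}\,e^{F(y+k\omega)-F(y+j\omega)}. \tag{17}$$

After a shift in $y$, it remains to estimate

$$\mathcal I(X)=\int_{\mathbb R}r(y)\,r(y+X)\,e^{F(y+X)-F(y)}\,dy,\qquad X=(k-j)\omega>0.$$

The integrand is invariant under $y\mapsto-X-y$, so $\mathcal I(X)$ is twice the integral over $y\ge-X/2$. We split this half-line into two parts.

* On $|y|\le X/2$ we have $r(y+X)\le2/X$ and $F(y+X)\le F(3X/2)$, while $re^{-F}=-\rho^{-1}(e^{-F})'$. This part contributes at most $\frac2{\rho X}e^{F(3X/2)+F(X/2)}$. By concavity, this is at most $\frac2{\rho X}e^{2F(X)}$.
* On $y\ge X/2$ we have $F(y+X)-F(y)\le F(X)$ and $r(y)r(y+X)\le y^{-2}$. This part contributes at most $\frac2Xe^{2F(X)}$.

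Hence, for $m\ge1$,

$$a\,\mathcal I(m\omega)\le\frac{4(1+\rho)}m\,e^{2F(m\omega)}.$$

When $m$ increases by one, $2F(m\omega)$ increases by at most $2a/R\le b/2$. By (17), the sum in (ii) is therefore at most

$$4(1+\rho)e^{1+4\rho}\sum_{m>L}\frac{q^me^{2F(m\omega)}}m\le e\,c_2\,\frac{q^{L+1}e^{2F((L+1)\omega)}}{L+1}\le\pi c_2B(L+1).$$

The last step uses (16) and $e\omega/R=2e/\ell\le6/\ell$. The integrand in (ii) is symmetric in $j$ and $k$, so the same estimate covers $k<j-L$. ∎

## 6. Convergence without exponential decay

We now drop Assumption 1. For $\sigma>0$, define

$$h(x)=\frac1{|\sigma+ix|},\qquad\psi_\sigma(x)=\int_{\mathbb R}h(y)h(y+x)\,dy,\qquad\eta(\sigma)=\sup_{x\in\mathbb R}\sum_k\|J_k\|\,\psi_\sigma(x+k\omega).$$

The classical facts on Fourier series used below can be found in [13].

**Theorem 5 (Nonsmooth coefficients).** *Let $J\in L^1$ satisfy $\sum_k\|J_k\|^u<\infty$ for some $u\in(1,\infty)$. This includes every $J\in L^p$ with $p>1$. Then $\eta(\sigma)\le\pi/2$ for all sufficiently large $\sigma$. For any such $\sigma$, both projections satisfy*

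$$\|E(t)\|\le\frac{4e^{\sigma t}}\omega\sum_{k\ne0}\frac{\|J_k\|}{|k|}\,\frac{\nu_k+2}{2^{\nu_k}},\qquad\nu_k=\Big\lfloor\frac L{|k|}\Big\rfloor. \tag{18}$$

*They converge to $\Phi$ as $N\to\infty$, uniformly on bounded time intervals. If $\|J_k\|=O(|k|^{-s})$ for some $s>0$, the error on such intervals is $O(N^{-s})$.*

For example, the error is $O(1/N)$ if $J$ has bounded variation, which allows jumps.

*Proof.* The statement about $L^p$ follows from the Hausdorff-Young inequality.

*Choice of $\sigma$.* As a convolution of even functions that decrease in $|x|$, the function $\psi_\sigma$ has the same two properties. Moreover, $\psi_\sigma(x)=\sigma^{-1}\psi_1(x/\sigma)$ and $\psi_1(0)=\pi$. By Young's inequality, $\psi_1\in L^v$ for every $v>1$. Let $v$ be conjugate to $u$. Hölder's inequality and (6) give

$$\eta(\sigma)\le\Big(\sum_k\|J_k\|^u\Big)^{1/u}\Big((\pi/\sigma)^v+\omega^{-1}\sigma^{1-v}\|\psi_1\|_{L^v}^v\Big)^{1/v},$$

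which tends to $0$ as $\sigma\to\infty$. Fix $\sigma$ with $\eta(\sigma)\le\pi/2$. Since

$$\psi_\sigma(x)\ge\Big|\int_{\mathbb R}\frac{dy}{(\sigma+iy)(\sigma-i(y+x))}\Big|=\frac{2\pi}{|2\sigma-ix|}\ge\pi h(x),$$

we have

$$\sum_k\|J_k\|\,h(x\pm k\omega)\le\tfrac12\qquad\text{for all }x\in\mathbb R. \tag{19}$$

In particular, $\sum_{k\ne0}\|J_k\|/|k|<\infty$.

*Paths with one prescribed step.* Fix $m\ge1$, a position $j\in\{1,\dots,m\}$ and an integer $k\ne0$. We claim that

$$\sum_{\text{length }m,\ p_j=k}|\xi_{\mathbf k}(t)|\prod_w\|J_{p_w}\|\le2^{2-m}e^{\sigma t}\frac{\|J_k\|}{|k|\omega}. \tag{20}$$

For $m=1$, this follows from $|\xi_{\mathbf k}(t)|=|e^{ik\omega t}-1|/(|k|\omega)$. For $m\ge2$, Laplace inversion and a shift in $y$ give

$$|\xi_{\mathbf k}(t)|\le\frac{e^{\sigma t}}{2\pi}\int_{\mathbb R}\prod_{w=0}^mh\big(y+(k_w-k_j)\omega\big)\,dy.$$

Sum over the free steps one at a time, working inward from both ends of the path, until only one step next to $p_j$ is left. At each stage the step being summed occurs in just one remaining factor $h$. By (19), these summations contribute at most $2^{-(m-2)}$.

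The two nodes of the prescribed step contribute

$$h(y)h(y+k\omega)\le\frac{h(y)+h(y+k\omega)}{|k|\omega}.$$

Integrating this against the last remaining factor $h$ and summing over the last free step gives at most $2\eta(\sigma)/(|k|\omega)\le\pi/(|k|\omega)$. This proves (20).

*Summation.* A path of length $m$ and span greater than $L$ has a step $k$ with $m|k|>L$. There are $m$ possible positions for this step, and

$$\sum_{m>\nu}m\,2^{2-m}=4(\nu+2)2^{-\nu}.$$

By (20), the right-hand side of (5) is therefore bounded by that of (18).

It remains to justify (4). The case $L=0$, together with the constant paths, shows that $\sum_{\mathbf k}|\xi_{\mathbf k}(t)|\prod_w\|J_{p_w}\|$ is finite. Apply (4) to the Fejér means of $J$. Their coefficients converge to $J_k$ and have norm at most $\|J_k\|$, so the right-hand sides converge by dominated convergence. The means converge to $J$ in $L^1$, so the left-hand sides converge to $\Phi(t)$ by Gronwall's inequality. Thus (4) holds, and (18) follows.

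The weight $(\nu_k+2)2^{-\nu_k}$ is at most $2$ and tends to $0$ for each $k$ as $L\to\infty$. This proves convergence. For $1\le|k|\le L$, the weight is also at most $C_s(|k|/L)^{s+1}$, with $C_s$ depending only on $s$. If $\|J_k\|=O(|k|^{-s})$, the ranges $|k|\le L$ and $|k|>L$ thus each contribute $O(L^{-s})$. ∎

Equation (1) is well posed for every integrable $J$. The next theorem shows that the direct projection needs more than integrability.

**Theorem 6 (Divergence in $L^1$).** *Fix $t>0$. For all complex scalar $J$ outside a meagre subset of $L^1$, the values $\Phi_{\rm dir}(t)$ are unbounded as $N\to\infty$. In particular, divergence occurs for some real integrable $2\times2$ system.*

*Proof.* Rescale time so that $\omega=1$, and normalize the $L^1$ norm by the period. The sets $\{J:\sup_N|\Phi_{\rm dir}(t)|\le m\}$ are closed. By Baire's theorem, it suffices to show that none of them contains a ball around a trigonometric polynomial $J^\circ$.

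Let $V_N$ be a de la Vallée Poussin kernel whose Fourier coefficients equal $1$ for $|k|\le2N$, so that $\|V_N\|_{L^1}\le3$. We find arbitrarily small $c\in\mathbb C$ for which the order-$N$ projection of $J^\circ+cV_N$ tends to infinity with $N$.

The function

$$\varphi(z)=\int_{-1}^1\frac{dx}{z+ix}=-i\operatorname{Log}\frac{z+i}{z-i}$$

maps $\operatorname{Re}z>0$ conformally onto the strip $0<\operatorname{Re}\varphi<\pi$. Choose $c=(\pi/2+iY)^{-1}$ with $Y>0$ as large as needed. Then $1-c\varphi$ has exactly one zero $z_*$ in the right half-plane, and this zero is simple.

The Hill matrix of $J^\circ+cV_N$ is $H=H^\circ+c\mathbf 1\mathbf 1^{\mathsf T}$, where $H^\circ$ belongs to $J^\circ$ and $\mathbf 1$ is the vector of ones. In the maximum row-sum norm, $H/N$ is bounded uniformly in $N\ge1$. Put $S=(z-H^\circ/N)^{-1}$. The Sherman-Morrison formula gives

$$g_N(z):=\big((z-H/N)^{-1}\mathbf 1\big)_0=\frac{(S\mathbf 1)_0}{1-cN^{-1}\mathbf 1^{\mathsf T}S\mathbf 1}.$$

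On compact subsets of $\operatorname{Re}z>0$, we have $S=\operatorname{diag}\big((z+ik/N)^{-1}\big)+O(1/N)$ in the same norm. There the numerator tends uniformly to $1/z$ and the denominator to $1-c\varphi(z)$.

Fix a square centred at $0$ with sides parallel to the axes. Take it so large that it encloses $z_*$ and all spectra of $H/N$, and that $|g_N|\le1$ on its boundary. Integrating along this boundary gives

$$\Phi_{\rm dir}(t)=\frac1{2\pi i}\oint e^{Ntz}g_N(z)\,dz.$$

Cut the square along $\operatorname{Re}z=\frac12\operatorname{Re}z_*$. For large $N$, the functions $g_N$ are uniformly bounded on the cut, so the left part contributes $O(e^{Nt\operatorname{Re}z_*/2})$.

By Hurwitz's theorem, the right part contains exactly one pole $z_N$ for large $N$. This pole is simple and tends to $z_*$, and its residue tends to $-1/(cz_*\varphi'(z_*))\ne0$. Its contribution has size $e^{Nt\operatorname{Re}z_N}$ and dominates that of the left part. Hence $|\Phi_{\rm dir}(t)|\to\infty$. The last assertion follows by passing to the real form. ∎

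## 7. Examples

The following three systems show that the rates in $N$ and the exponential growth rate in $t$ cannot be improved in general.

### 7.1. A system attaining the worst-case order

**Proposition 7.** *Fix $a,b,\omega>0$ and $n\ge4$, and use the Euclidean norm. As $N\to\infty$, the suprema over all real $n\times n$ systems satisfying Assumption 1 obey*

$$\sup_J\|E_{\rm dir}(T)\|\asymp N^{2a/\omega-1}e^{-bN},\qquad\sup_J\|E_{\rm sub}(T)\|\asymp N^{2a/\omega-1}e^{-2bN}.$$

*The implied constants depend only on $a,b,\omega$. For complex systems, $n\ge2$ suffices.*

*Proof.* The upper bounds are Theorems 3 and 4 with $\chi=1$ and $\mu=R/2$. For the lower bounds, let $|z|<1$ and

$$J(t)=\begin{pmatrix}g(t)&a\\0&-g(t)\end{pmatrix},\qquad g(t)=ia\sum_{k\ge1}z^ke^{ik\omega t}.$$

Assumption 1 holds for $z=q$. The diagonal entries of $\Phi$ are $\zeta$ and $1/\zeta$, where

$$\zeta(t)=\exp\int_0^tg=(1-z)^\rho(1-ze^{i\omega t})^{-\rho}.$$

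Since $\zeta(T)=1$ and $(1-ze^{i\omega t})^{2\rho}$ has mean value $1$, variation of constants gives

$$\Phi_{12}(T)=a\int_0^T\zeta(t)^{-2}dt=2\pi\rho\,(1-z)^{-2\rho}.$$

Only paths with nonnegative steps contribute to (4). Such a path is monotone, and its term is homogeneous in $z$ of degree equal to its span. Each projection is therefore the Taylor polynomial of degree $L$ of $z\mapsto\Phi(T)$. At $z=q$, this yields the exact error

$$\|E(T)\|=2\pi\rho\sum_{k>L}\binom{k+2\rho-1}kq^k\ \sim\ \frac{2\pi\rho}{\Gamma(2\rho)(1-q)}\,L^{2\rho-1}q^{L+1}.$$

Passing to the real form and padding with zeros completes the proof. ∎

### 7.2. A stable system with unbounded error

This example uses a rotating frame, as in the classical example of Markus and Yamabe [14]. Truncation creates an unstable eigenvalue of the kind observed in [10]. An additional state couples this eigenvalue to the output of both projections.

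**Proposition 8.** *For every $b>0$ there is an exponentially stable system that satisfies Assumption 1 with some $a$, satisfies (7) for every $\mu>1$ with suitable $P$ and $\chi$, and for which both projections obey*

$$\liminf_{t\to\infty}e^{-t}\|E(t)\|>0\qquad\text{for every }N\ge0.$$

*The system can be taken complex with $n=3$ or real with $n=6$.*

*Proof.* Let $\omega=1$ and

$$J(t)=\begin{pmatrix}-1&g(t)&0\\0&1&3e^{it}\\0&-3e^{-it}&-3-i\end{pmatrix},\qquad g(t)=\sum_{k\ge0}q^ke^{ikt}.$$

The pair $(y_2,e^{it}y_3)$ evolves with the constant matrix $A=\begin{pmatrix}1&3\\-3&-3\end{pmatrix}$, whose eigenvalues are $-1\pm i\sqrt5$. Hence $\Phi(t)=O((1+t)e^{-t})$.

For $P=\operatorname{diag}(\varepsilon^2,1,1)$, the Hermitian part of $P^{1/2}JP^{-1/2}$ is $\operatorname{diag}(-1,1,-3)+O(\varepsilon)$. So every $\mu>1$ is admissible in (7).

Let $\Omega=[-l,l']$ be a window. Solve $\dot x=H_\Omega x$ with $x_k(0)=(0,1,0)^{\mathsf T}$ for all $k\in\Omega$, so that $(\Psi_\Omega)_{12}=x_{0,1}$. For $-l<k\le l'$, the pair $(x_{k,2},x_{k-1,3})$ evolves with $A-ikI$ and is $O(e^{-t})$. The component $x_{-l,2}$ has no partner inside the window and equals $e^{(1+il)t}$. From

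$$\dot x_{0,1}=-x_{0,1}+\sum_{k=0}^lq^kx_{-k,2}$$

we obtain

$$(\Psi_\Omega)_{12}(t)=\frac{q^l}{2+il}\,e^{(1+il)t}+O\big((1+t)e^{-t}\big).$$

The direct projection has $l=N$. In (3), the growing terms with $l<2N$ cancel in pairs, and only $l=2N$ remains. In both cases,

$$e^{-t}|E_{12}(t)|\to\frac{q^L}{\sqrt{4+L^2}}>0.$$

The real form has the same properties. ∎

Thus no bound independent of $t$ exists for all exponentially stable systems satisfying Assumption 1. Moreover, the factor $e^{\mu t}$ in Theorems 3 and 4 cannot be replaced by $e^{(\mu-\varepsilon)t}$ for any fixed $\varepsilon>0$.

### 7.3. A system attaining the algebraic rate

For $s>0$, let

$$J(t)=\begin{pmatrix}0&g(t)&0\\0&0&1\\0&0&0\end{pmatrix},\qquad g(t)=\sum_{k\ge1}k^{-s}\sin k\omega t.$$

This sine series is the Fourier series of an integrable function [13, Ch. V], so Theorem 5 applies. Only the paths $(0,k,k)$ contribute to $\Phi_{13}(T)=\int_0^Tt\,g(t)\,dt$, and the projections keep those with $|k|\le L$. Since $\int_0^Tt\sin(k\omega t)\,dt=-T/(k\omega)$,

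$$|E_{13}(T)|=\frac T\omega\sum_{k>L}k^{-1-s}\ \sim\ \frac T{s\omega}\,L^{-s}.$$

The rate $N^{-s}$ in Theorem 5 is therefore optimal for every $s>0$. The case $s=1$ is a sawtooth excitation. In this example, the subharmonic projection improves the entry $E_{13}(T)$ only by the asymptotic factor $2^{-s}$.

## 8. Conclusion

Under the decay condition $\|J_k\|\le ae^{-b|k|}$, the worst-case monodromy error of the direct Koopman-Hill projection has the exact order $N^{2a/\omega-1}e^{-bN}$. For the subharmonic projection, the order is $N^{2a/\omega-1}e^{-2bN}$. Both statements hold for all $b>0$, so the threshold $\ln2$ and the factor $2^N$ in (2) can be removed. The matching lower bounds also show that the doubling of the exponential rate holds for the worst-case errors themselves.

This confirms the part of the conjecture in [2] that concerns the decay rate. The part that concerns time holds when the system has a strict quadratic Lyapunov function with constant coefficients, and it fails for general exponentially stable systems. Without any smoothness, both projections converge for $J\in L^p$ with $p>1$, and the direct projection can diverge for $p=1$.

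The constants $c_1,c_2$ and the polynomial factors in $t$ have not been optimized. The lower bounds are worst-case statements, and individual systems can converge faster. All results assume exact Fourier coefficients and exact arithmetic.
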